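# When Can the Optimality Bound for a Low-Rank Metric Update Be Improved?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Can an efficient test use the curvature of supervision to certify a low-rank metric better than linearization does? Hu (2026) gives a tangent bound on the suboptimality of a rank-$r$ LogDet update. It is zero at a second-order point whose eigengap exceeds $Ls$, where $L$ bounds the curvature and $s$ is the weakest retained mass. We find a second threshold at $\sqrt{1-1/r}\,Ls$. Below it, at every fixed rank $r\ge2$, it is NP-hard to decide whether a strict local minimizer is globally optimal or is suboptimal by almost the whole tangent bound. This holds for logistic triplets and the identity prior. Above it, one additional tangent plane lowers the bound by a constant factor at a global minimizer, provided the tangent matrix is bounded away from singularity. We also show that separation at every feasible point makes the bound exact at the optimum, without Hu's contraction condition.

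## 1 Introduction

A positive optimality bound is hard to interpret. A better metric of the same rank may exist, or the bound may be loose. Hu (2026) meets both cases with a bound $\Delta_r$ that replaces the supervised loss by its tangent plane. That paper asks how a tractable bound could keep part of the discarded curvature at larger ranks. We determine, in terms of the eigengap, when any constant-factor gain can be guaranteed.

A rough calculation suggests the answer. Suppose that $r$ omitted directions each earn $g$ per unit of mass. Suppose also that supervision has curvature $L$, except along the move that raises all $r$ masses together. Replace the weakest column, of mass $s$, by one of these directions with mass $x$. Ignoring the curvature of the LogDet term, the objective changes by
$$
-gx+\tfrac L2\big(s^2+(1-1/r)x^2\big).
$$
This is nonnegative for all $x$ exactly when $g\le\theta_rLs$, where
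$$
\theta_r=\sqrt{1-1/r}.
$$
In that range an improvement can require all columns to move at once. We make the feasibility of the joint move encode a satisfiability problem. For larger $g$, the failure of a single exchange forces curvature along the joint move, and a second tangent plane detects it.

For a global minimizer with eigengap at least $\theta Ls$, this gives three regimes.

| Relative gap | Worst-case guarantee of an efficient bound | Source |
|---|---|---|
| $\theta>1$ | $\Delta_r=0$ | Hu (2026) |
| $\theta_r<\theta\le1$ | at most $(1-c)\Delta_r$, with $c>0$ independent of $L$, $s$ and the dimension | Theorem 2 |
| $\theta<\theta_r$ | no constant-factor gain over $\Delta_r$, unless P = NP | Theorem 1 |

The constant $c$ depends on $\theta$, $r$ and a lower bound on the tangent matrix. Theorem 3 shows that the difficulty disappears when the gap holds throughout the feasible set.

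## 2 Related Work

**The LogDet model.** LogDet regularization of a Mahalanobis metric goes back to Davis et al. (2007). The closest work is Hu (2026), from which we take the model, the tangent bound and the idea of exchanging the weakest mode. Hu's two-dimensional example shows that second-order stationarity stops implying optimality at gap $Ls$. One spectral step exposes that spurious point, so the example leaves room for a better efficient test.

**Stronger relaxations.** Matrix perspectives (Bertsimas et al., 2023) and lifted semidefinite programs (Cory-Wright and Pauphilet, 2026) give lower bounds that use the rank constraint. Askari et al. (2021) bound duality gaps of sparse programs. Our lower bound applies to every relaxation solvable in polynomial time. Our upper bound combines tangent planes, as in Kelley (1960). The new part is the choice of the second point and its analysis.

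**Hardness.** Encoding Boolean variables by a rank constraint is standard (Vandenberghe and Boyd, 1996). McFee and Lanckriet (2011) prove that satisfying distance comparisons on a line is NP-complete. Lin et al. (2026) give a condition-number barrier for sparse least squares under a small-set expansion hypothesis. These results do not concern a given local minimizer with a prescribed eigengap. We know of no earlier hardness result measured against the tangent bound.

**Eigengaps and iteration.** Garber (2019) shows that a gap in the gradient keeps projected-gradient steps at low rank near an optimum. The proof of Theorem 3 applies this principle along a continuation path.

## 3 The Tangent Bound at a Stationary Update

Let $\mathcal K_r$ be the set of positive semidefinite $d\times d$ matrices of rank at most $r<d$. All matrix norms are Frobenius norms. We minimize
$$
J(W)=\langle C,W\rangle-\log\det(I+W)+h(W)
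$$
over $\mathcal K_r$, with optimal value $J_r^\star$. Here $C\succ0$, and $h$ is convex with $L$-Lipschitz gradient on the symmetric matrices. The main example is the loss of $m$ triplets,
$$
h(W)=\frac\eta m\sum_{i=1}^m\log\big(1+\exp(1+\langle A_i,I+W\rangle)\big),\qquad A_i=u_iu_i^\top-v_iv_i^\top, \tag{1}
$$
where $u_i$ and $v_i$ are the differences between an anchor and its positive and negative examples.

Fix a candidate $W$. Put $K=K_W=C+\nabla h(W)$, with eigenvalues $k_1\le\dots\le k_d$, and define
$$
q_K(V)=\langle K,V\rangle-\log\det(I+V),\qquad D(V)=h(V)-h(W)-\langle\nabla h(W),V-W\rangle .
$$
Then
$$
J(V)-J(W)=q_K(V)-q_K(W)+D(V). \tag{2}
$$
Write $s_r(K)=\inf_{\mathcal K_r}q_K$. Since $D\ge0$, the tangent bound $\Delta_r(W)=q_K(W)-s_r(K)$ is at least $J(W)-J_r^\star$.

We use the following description from Hu (2026). For $K\succ0$, a minimizer $V_K$ of $q_K$ puts mass $t(k_i)=[1/k_i-1]_+$ on each of the $r$ lowest eigenvectors. It is unique if $k_r<k_{r+1}$. A mode of mass $t$ contributes
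$$
t/(1+t)-\log(1+t)\in[-t^2/2,\,0] \tag{3}
$$
to $q_K$. A local minimizer $W$ satisfies $(K-(I+W)^{-1})W=0$. It therefore commutes with $K$, and an occupied mode with eigenvalue $k$ has mass $t(k)$. We write $s$ for the smallest positive eigenvalue of $W$.

Smoothness and convexity give (Nesterov, 2004, Theorem 2.1.5)
$$
\tfrac1{2L}\|K_V-K_W\|^2\le D(V)\le\tfrac L2\|V-W\|^2. \tag{4}
$$
Hence $D(V')\le D(V)+\sqrt{2LD(V)}\,\|V'-V\|+\frac L2\|V'-V\|^2$, that is,
$$
\sqrt{D(V')}\le\sqrt{D(V)}+\sqrt{L/2}\,\|V'-V\|. \tag{5}
$$

## 4 When Is the Bound Impossible to Improve?

A positive one-in-three formula is a list of triples of Boolean variables. It is satisfiable if some assignment makes exactly one variable true in each triple. Deciding this is NP-complete (Schaefer, 1978; Garey and Johnson, 1979, problem LO4).

**Theorem 1 (Hardness below the threshold).** *Fix $r\ge2$, $0<\theta<\theta_r$ and $0<\varepsilon<1$. From a positive one-in-three formula one can construct, in polynomial time, a rational triplet loss (1), a Lipschitz constant $L$ and a rational rank-$r$ matrix $W$. With $C=I$, they have the following properties.*

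1. *$W$ is a strict local minimizer of $J$ on $\mathcal K_r$. Moreover $K_W\succeq I/2$, $\Delta_r(W)>0$ and $k_{r+1}-k_r\ge\theta Ls$.*
2. *If the formula is unsatisfiable, then $W$ is the unique global minimizer.*
3. *If the formula is satisfiable, then $J(W)-J_r^\star\ge(1-\varepsilon)\Delta_r(W)$.*

Appendices A.1–A.3 give the proof. The candidate has one weak mode and $r-1$ much stronger modes. A further $r$ directions are better than all of these, but supervision requires their masses to be nearly equal. Occupying them uses every column, so the rank constraint forces quadratic relations among the remaining entries. These relations encode the formula. A competitor that keeps the stronger modes has only one free column, and the calculation in the introduction excludes it.

**Efficient certificates.** Suppose a polynomial-time algorithm always returns a valid upper bound on $J(W)-J_r^\star$. Suppose also that, for a fixed $c>0$, it returns at most $(1-c)\Delta_r(W)$ at every global minimizer satisfying item 1. Taking $\varepsilon=c/2$, we could decide satisfiability by comparing its output with $\Delta_r(W)$. Thus P = NP. If such bounds merely had short, efficiently checkable proofs, then NP = coNP.

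Every $\theta<1$ is covered once $r>1/(1-\theta^2)$. Thus, over all ranks, Hu's condition $k_{r+1}-k_r>Ls$ cannot be relaxed by any constant factor, even if another efficient certificate is used.

**Optimized slopes.** Hu also considers optimizing over the affine minorants of the logistic loss, and shows that positive slack can remain. On our unsatisfiable instances, every affine minorant of $h$ gives a bound of at least $(1-\varepsilon)\Delta_r(W)$, although the true gap is zero. This needs no complexity assumption (Appendix A.3).

## 5 What a Second Tangent Plane Guarantees

Let $K\succ0$ and $T=V_K$. For $\tau,\lambda\in(0,1]$, put $Y=W+\tau(T-W)$ and $E=K_Y-K$. The function $D$ is nonnegative and convex, so $D(V)\ge\lambda\big(D(Y)+\langle E,V-Y\rangle\big)$. By (2),
$$
J(W)-J_r^\star\ \le\ \Gamma_{\tau,\lambda}(W):=q_K(W)-s_r(K+\lambda E)-\lambda\big(D(Y)-\langle E,Y\rangle\big).
$$
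This bound costs one more evaluation of $h$ and its gradient, and one more eigendecomposition.

**Theorem 2 (A gain above the threshold).** *Let $W$ be a global minimizer of rank $r$ with $K_W\succeq aI$, $a>0$. Suppose $k_{r+1}-k_r\ge\theta Ls$ with $\theta_r<\theta\le1$. Then explicit values of $\tau$ and $\lambda$ give a bound of at most*
$$
\Big(1-\frac{a^2(\theta^2-\theta_r^2)^2}{640}\Big)\Delta_r(W)
$$
*whenever $\Delta_r(W)>0$.*

*Proof.* Write $\Delta=\Delta_r(W)$ and note that $a<1$. Let $u$ be a weakest occupied direction, with eigenvalue $k_u=1/(1+s)$. Let $v$ be a lowest eigenvector of $K$ in $\ker W$, with eigenvalue $k_v$, and put $t_v=t(k_v)$. Since $\Delta>0$, the range of $W$ differs from the lowest $r$-dimensional eigenspace of $K$. Therefore $k_v\le k_r<k_{r+1}\le k_u$.

The matrices $W_x=W-suu^\top+xvv^\top$ are feasible for $x\ge0$. By (2) and (4), $J(W_s)\ge J(W)$ gives $k_u-k_v\le Ls$. Consequently
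$$
t_v\le s+Ls/a^2\le(1+L)s/a^2. \tag{6}
$$
The modes shared by $T$ and $W$ have equal masses. Every other mode of either matrix has mass at most $t_v$. So $\|T-W\|\le\sqrt{2r}\,t_v\le\sqrt{2r}/a$, and (3) gives $\Delta\le rt_v^2/2$.

*Growth of the support problem.* Put $\gamma=\theta a^2L/(4(1+L))$. We claim that every $V\in\mathcal K_r$ with $I+V\preceq(2/a)I$ satisfies
$$
q_K(V)\ge q_K(T)+\tfrac\gamma2\|V-T\|^2. \tag{7}
$$
Up to a constant, $q_K(V)-\frac\gamma2\|V-T\|^2$ equals $\langle K+\gamma T,V\rangle+\operatorname{tr}\phi(V)$, where $\phi(x)=-\log(1+x)-\gamma x^2/2$. This $\phi$ is convex on $[0,2/a-1]$. The function $k+\gamma t(k)$ increases on $[a,1]$, and $\gamma t(k_r)\le\gamma t_v\le\theta Ls$ by (6). So the $r$ lowest eigenvalues of $K+\gamma T$ are $k_i+\gamma t(k_i)$, $i\le r$. Trace rearrangement reduces the minimization to the convex scalar functions $(k_i+\gamma t(k_i))x+\phi(x)$. Their derivatives vanish at $x=t(k_i)$, which proves (7).

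*Curvature gives a gain.* Take $\lambda=\gamma/(2rL\tau)$. We check $\lambda\le1$ below. Then $\lambda\|E\|\le\lambda\tau L\|T-W\|\le a/2$, so (7) applies to $V_{K+\lambda E}$. Completing the square gives
$$
s_r(K+\lambda E)\ge s_r(K)+\lambda\langle E,T\rangle-\lambda^2\|E\|^2/(2\gamma).
$$
Convexity gives $\langle E,Y-W\rangle\ge D(Y)$, and hence $D(Y)+\langle E,T-Y\rangle\ge D(Y)/\tau$. Using $\|E\|^2\le2LD(Y)$, we obtain
$$
\Delta-\Gamma_{\tau,\lambda}\ \ge\ \lambda D(Y)\Big(\frac1\tau-\frac{\lambda L}\gamma\Big)\ \ge\ \frac{\gamma D(Y)}{4rL\tau^2}. \tag{8}
$$
Put $\xi=\theta^2-\theta_r^2$, so that $0<\xi\le\theta^2/r$.

*The case $L\le4/\xi$.* Choose $\tau=1$, so $\lambda\le1$. From $J(T)\ge J(W)$ we get $D(T)\ge\Delta$. Then (8) gives
$$
\Delta-\Gamma_{1,\lambda}\ge\frac{\theta a^2}{16r(1+L)}\,\Delta , \tag{9}
$$
which is at least $a^2\xi^2\Delta/80$.

*The case $L>4/\xi$.* Define
$$
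\beta=1-k_v,\quad \mu=\frac{1-k_{r+1}}\beta\in(0,1),\quad n=r+(r-1)\mu^2,\quad x=\frac{Ls^2}\beta,\quad \tau=\frac x{nt_v}.
$$
We have $(1-\mu)\beta=k_{r+1}-k_v\ge\theta Ls$ and $\beta\le s+Ls\le2Ls$. Thus $s/2\le x\le(1-\mu)s/\theta$. Since $t_v\ge\beta\ge\theta Ls$, we get $\tau\le1/(\theta^2L)<1$. By (6), $\tau\ge a^2/(4r(1+L))$, so $\lambda\le1$.

Put $\sigma=\xi/(4\theta^2)$. Combining $J(W_x)\ge J(W)$ with (2) and (3) gives
$$
D(W_x)\ge\beta x-\tfrac12x^2-\tfrac12s^2\ge Ls^2-s^2/\theta^2\ge(1-\sigma)Ls^2 .
$$
Next consider $Z=T-W+suu^\top$. It satisfies $Zu=0$ and $Zv=t_vv$. It has at most $r$ positive eigenvalues, each at most $t_v$. It has at most $r-1$ negative eigenvalues, each of size at most $t(k_{r+1})\le\mu t_v$. Hence $\|Z\|^2\le nt_v^2$, and
$$
\|W_x-Y\|^2=\|xvv^\top-\tau Z\|^2+(1-\tau)^2s^2\le(1-1/n)x^2+s^2 .
$$
Now $1-1/n\le\theta_r^2(1+\mu^2)$ and $(1+\mu^2)(1-\mu)^2\le1$. The last expression is therefore at most $(1+\theta_r^2/\theta^2)s^2=2(1-2\sigma)s^2$. By (5),
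$$
\sqrt{D(Y)}\ge\sqrt{Ls^2}\,\big(\sqrt{1-\sigma}-\sqrt{1-2\sigma}\big)\ge\tfrac\sigma2\sqrt{Ls^2}.
$$
Insert this in (8), together with $1/\tau\ge r\theta t_v/s$, $\Delta\le rt_v^2/2$ and $\gamma\ge\theta a^2/5$. The gain is at least $a^2\theta^3\sigma^2\Delta/40\ge a^2\xi^2\Delta/640$. ∎

Beyond stationarity, the proof compares $W$ with only three competitors: $T$, $W_s$ and $W_x$. At any stationary rank-$r$ point satisfying the spectral hypotheses, either one of these lowers the objective or the stated gain holds. The instances of Theorem 1 have $a=1/2$. So, unless P = NP, the threshold $\theta_r$ cannot be moved in either theorem.

**Separation at every feasible point.** Hu's convergence theorem assumes uniform spectral bands and a contraction factor $\rho<1$. With a different iteration, the bands alone suffice.

**Theorem 3 (Uniform separation without contraction).** *Suppose that every $W\in\mathcal K_r$ satisfies*
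$$
0<a\le k_1(K_W),\qquad k_r(K_W)\le k_-<k_+\le k_{r+1}(K_W).
$$
*Put $g=k_+-k_-$ and $\rho=L\max\{a^{-2},t(k_-)/g\}$. For every value of $\rho$, there is a unique global minimizer $W_*$, and $\Delta_r(W_*)=0$. A feasible point within distance $\varepsilon$ of $W_*$ can be found with*
$$
O\Big((1+\rho)^2\frac{L\sqrt r}{ag}+(1+\rho)\log\Big(2+\frac g{L\varepsilon}\Big)\Big)
$$
*gradients and eigendecompositions. Every gradient is taken at a point of $\mathcal K_r$.*

The proof, in Appendix A.4, follows the solutions of $W=\tau V_{K_W}$ from $\tau=0$ to $\tau=1$.

## 6 Discussion

The range of gaps in which curvature is both needed and usable runs from $\sqrt{1-1/r}\,Ls$ to $Ls$. Its relative width is about $1/(2r)$. At large rank, the tangent bound is therefore either exact or worst-case optimal for almost every value of the relative gap.

The results are worst-case statements and do not exclude tighter bounds on particular data. The hard instances use unnormalized features, and $L$ grows polynomially with their size. Growth of $L$ is unavoidable for fixed $r$, $\theta$ and $a$ as $\varepsilon\to0$, because (9) holds for every $\theta\in(0,1]$. We have not settled the boundary case $\theta=\theta_r$ or optimized the constant in Theorem 2.

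## A Proofs

The auxiliary symbols of Section 5 are not used here. We first build a quadratic problem and then realize it by triplets.

### A.1 A quadratic model

Fix a rational $\vartheta\in(\theta,\theta_r)$, a positive integer $p$ and a rational $\kappa>0$ with
$$
\vartheta^2\le\theta_r^2\,\frac p{p+1},\qquad 10\kappa^2\le\varepsilon,\qquad \vartheta(1-\kappa)\ge\theta(1+2\kappa).
$$
In particular $\kappa<1/3$. The $d$ coordinates consist of:

- one coordinate $u$, and a set $\mathcal H$ of $r-1$ coordinates;
- a set $\mathcal B=\{1,\dots,r\}$;
- the set $\mathcal V$ of variables of the formula;
- a set $\mathcal D$ of $p$ auxiliary coordinates, one of which is named $0$.

Put $\omega=\kappa/|\mathcal V|$. The *tests* are the following linear forms in a symmetric matrix $Z$:
$$
\begin{aligned}
&Z_{0b}\ \ (b\in\mathcal B),\qquad Z_{ib}\ \ (i\in\mathcal V,\ b\in\mathcal B\setminus\{1\}),\\
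&(e_i+e_0)^\top Z(e_i-e_0-\omega e_1)\quad\text{for each variable } i,\\
&(e_1+e_0)^\top Z(e_i+e_j+e_k-\omega e_1+\omega e_0)\quad\text{for each triple }\{i,j,k\}.
\end{aligned}
$$
Let $n$ be their number. Define $Q=Q_1+Q_2+Q_3$ by
$$
\begin{aligned}
Q_1(Z)&=2\sum_{i\in\mathcal H,\ j\notin\mathcal H}Z_{ij}^2,\qquad\qquad Q_3(Z)=\frac\kappa{8n}\sum_{\text{tests}}(\text{test})^2,\\
Q_2(Z)&=2\!\!\sum_{\{i,j\}\subset\mathcal B\cup\{u\}}\!\!Z_{ij}^2+\frac1r\sum_{\{i,j\}\subset\mathcal B}(Z_{ii}-Z_{jj})^2+\frac1{p+1}\sum_{j\in\mathcal D}(Z_{uu}-Z_{jj})^2 .
\end{aligned}
$$
Here $\{i,j\}$ ranges over unordered pairs of distinct indices. The four sums in $Q_1+Q_2$ use disjoint entries. The Laplacians of the complete graph on $\mathcal B$ and of the star on $\{u\}\cup\mathcal D$ have largest eigenvalues $r$ and $p+1$. Thus $Q_1+Q_2\le\|Z\|^2$. Each squared test is at most $8\|Z\|^2$, so $Q(Z)\le(1+\kappa)\|Z\|^2$.

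Every linear form above equals $x^\top Zy$ with $x\perp y$, where $x$ is some $e_i$ or some $e_i+e_j$. For diagonal differences, take $x=e_i+e_j$ and $y=e_i-e_j$. Replace a term of rational weight $c/c'$ by $cc'$ copies of the pair $(x,y/c')$. For each pair with $x=e_i+e_j$, also add the pair $(e_i-e_j,0)$. We obtain polynomially many pairs, say $\nu$, with
$$
Q(Z)=\sum(x^\top Zy)^2 .
$$
The matrix $\sum xx^\top/\|x\|^2$ is diagonal, with integer entries at most $\nu$.

For a large integer $\ell$, to be fixed below, put
$$
\sigma=2\nu,\qquad\beta=\vartheta\ell\sigma,\qquad\mu=\kappa\beta,\qquad X_0=\sigma e_ue_u^\top+\mu I_{\mathcal H},\qquad R=\beta I_{\mathcal B}+\nu I_{\mathcal V\cup\mathcal D}.
$$
Here $I_{\mathcal S}$ is the projector on the coordinates in $\mathcal S$. We take $\ell$ so that $\beta$ and $\mu$ are integers larger than $\sigma$. Adding pairs $(e_i,0)$ leaves $Q$ unchanged and lets us arrange
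$$
\sum xx^\top/\|x\|^2=X_0+R. \tag{10}
$$
For a matrix $X$, write $Z=X-X_0$. The quadratic model is
$$
F(X)=-\langle R,X\rangle+\tfrac12\|Z\|^2+\tfrac\ell2Q(Z).
$$

### A.2 Optimality in the quadratic model

**Proposition 4.** *There is a constant $c_r\in(0,1]$ with the following property. If the formula is unsatisfiable, then every $X\in\mathcal K_r$ satisfies $Q(Z)\ge\gamma(\operatorname{tr}X_{\mathcal{BB}})^2$, where $\gamma=c_r\kappa\omega^4/n$.*

*Proof.* Consider the tests, together with the linear forms of $Q_2$ whose indices lie in $\mathcal B$. They vanish at $X_0$, and their weights are at least $\kappa/(8n)$. By homogeneity, assume $\operatorname{tr}X_{\mathcal{BB}}=r$. Suppose that all these forms have absolute value at most $\delta$ at $X$, with $\delta$ small. Implied constants depend only on $r$.

Then $X_{\mathcal{BB}}=I+O(\delta)$ is invertible. Since $X$ has rank at most $r$, we have $X_{ij}=X_{i\mathcal B}X_{\mathcal{BB}}^{-1}X_{\mathcal Bj}$ for all $i,j$. Write $y_i=X_{i1}$ for $i\in\mathcal V$. The first line of tests gives
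$$
X_{00}=O(\delta^2),\qquad X_{0i}=O(\delta)(1+|y_i|),\qquad X_{ii}=y_i^2+O(\delta)(1+y_i^2).
$$
The test of variable $i$ equals $X_{ii}-X_{00}-\omega y_i-\omega X_{01}$. Therefore $y_i(y_i-\omega)=O(\delta)(1+y_i^2)$. This forces $|y_i|<1$, and then $y_i=\omega\chi_i+O(\delta/\omega)$ for some $\chi_i\in\{0,1\}$.

The test of a triple now gives $\omega(\chi_i+\chi_j+\chi_k-1)=O(\delta/\omega)$. If $\delta$ is a small enough multiple of $\omega^2$, then $\chi$ satisfies the formula. So one of the forms exceeds that multiple of $\omega^2$. ∎

Fix $\ell$ of polynomial size with $\ell\ge1024\,d/(\gamma\kappa^2\vartheta^2)$.

**Proposition 5.** *The inequality*
$$
\langle R,X\rangle\le\tfrac14\|Z\|^2+\tfrac\ell2Q(Z) \tag{11}
$$
*holds for all $X\in\mathcal K_r$ with $\|Z\|\le\mu/16$. If the formula is unsatisfiable, it holds on all of $\mathcal K_r$.*

*Proof.* Let $\|Z\|\le\mu/16$, and let $\mathcal E$ be the complement of $\mathcal H$. Then $X_{\mathcal{HH}}\succeq(\mu/2)I$, and its Schur complement has rank at most one. So
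$$
X_{\mathcal{EE}}=S+zz^\top,\qquad S=X_{\mathcal{EH}}X_{\mathcal{HH}}^{-1}X_{\mathcal{HE}}\succeq0,\qquad\operatorname{tr}S\le Q_1(Z)/\mu\le\mu/256 .
$$
The matrix $Z_0=zz^\top-\sigma e_ue_u^\top=Z_{\mathcal{EE}}-S$ has norm at most $\mu/8$. The form $P=\frac14\|\cdot\|^2+\frac\ell2Q_2$ lies between $0$ and $\ell\|\cdot\|^2$. Hence $P(Z_{\mathcal{EE}})\ge P(Z_0)-2\ell\|Z_0\|\operatorname{tr}S$. The right side of (11) is thus at least
$$
P(Z_{\mathcal{EE}})+\tfrac\ell2Q_1(Z)\ \ge\ P(Z_0)+\tfrac14\ell\mu\operatorname{tr}S\ \ge\ P(Z_0)+\langle R,S\rangle ,
$$
where the last step uses $\ell\kappa\ge4$ and $R\preceq\beta I$.

It remains to show $P(Z_0)\ge z^\top Rz$. First,
$$
\tfrac14\|Z_0\|^2=\tfrac14\big(\|z\|^4+\sigma^2-2\sigma z_u^2\big)\ge\nu\big(\|z\|^2-z_u^2\big).
$$
This covers the coordinates in $\mathcal V\cup\mathcal D$. Second, put $\alpha=\|z_{\mathcal B}\|^2$. The terms of $Q_2(Z_0)$ inside $\mathcal B$ sum to $(1-1/r)\alpha^2$. Therefore
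$$
Q_2(Z_0)\ge\theta_r^2\alpha^2+\frac p{p+1}[\sigma-z_u^2]_+^2+2\alpha z_u^2\ge2\vartheta\alpha[\sigma-z_u^2]_++2\alpha z_u^2\ge2\vartheta\sigma\alpha .
$$
So $\frac\ell2Q_2(Z_0)\ge\beta\alpha$, which covers $\mathcal B$. This proves the first claim.

Now let the formula be unsatisfiable and $\|Z\|>\mu/16$. Proposition 4 gives
$$
\langle R,X\rangle\le\beta\operatorname{tr}X_{\mathcal{BB}}+\nu\sqrt d\,\|Z\|\le\tfrac\ell2Q(Z)+\frac{\beta^2}{2\gamma\ell}+\nu\sqrt d\,\|Z\|.
$$
By the choice of $\ell$, each of the last two terms is at most $\|Z\|^2/8$. ∎

**A satisfying assignment.** For $\chi\in\{0,1\}^{\mathcal V}$, define
$$
X_\chi=\beta\Big((e_1+\omega\chi)(e_1+\omega\chi)^\top+\sum_{b=2}^re_be_b^\top\Big)\in\mathcal K_r .
$$
Since $\|\omega\chi\|\le\kappa$ and $\|X_0\|^2\le r\kappa^2\beta^2$, the matrix $Z=X_\chi-X_0$ satisfies
$$
\langle R,X_\chi\rangle\ge r\beta^2,\qquad\|Z\|^2\le(1+4\kappa^2)r\beta^2\le2r\beta^2. \tag{12}
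$$
The test of a triple equals $\beta\omega(\chi_i+\chi_j+\chi_k-1)$. All other terms of $Q(Z)$ vanish, except the last sum in $Q_2$, which is at most $\sigma^2$. Also $\ell\sigma^2=\beta^2/(\vartheta^2\ell)\le\kappa^2\beta^2$. A satisfying assignment therefore has
$$
F(X_\chi)\le-(1-5\kappa^2)\,r\beta^2/2. \tag{13}
$$

### A.3 Realization by logistic triplets

Let $\zeta$ be a large integer. Put $w=2\ell/\zeta^2$, $W=wX_0$ and $M=I+W$. Each pair $(x,y)$ gives two vectors
$$
y^\pm=M^{-1}\big(\pm\zeta y-x/\|x\|^2\big).
$$
For each sign, create a triplet with positive difference $(x+y^\pm)/2$ and negative difference $(x-y^\pm)/2$. Its matrix $A^\pm$ is the symmetric part of $x(y^\pm)^\top$. Set $\eta=mw$, where $m$ is the total number of triplets. All data are rational.

**Exact stationarity.** Since $x\perp y$, we have $\langle A^\pm,M\rangle=-1$. Every logit in (1) is thus zero at $W$, and every logistic slope is $1/2$. By (10), $\nabla h(W)=-w(X_0+R)M^{-1}$. The matrices $X_0$ and $R$ are diagonal with disjoint supports, so
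$$
K_W=M^{-1}-wR,\qquad\nabla J(W)=-wR. \tag{14}
$$

**Expansion.** In this paragraph, implied constants are bounded by a polynomial in the size of the formula and do not depend on $w$. For every symmetric $Z$,
$$
\langle A^\pm,Z\rangle=\pm\zeta\,x^\top Zy+O(1)\|Z\|,\qquad\text{so}\qquad\frac w4\sum\langle A^\pm,Z\rangle^2=\ell Q(Z)+O(\sqrt w)\|Z\|^2 .
$$
The left side of the second identity bounds the Hessian form of $h$ at every point. For small $w$, $L=(1+2\kappa)\ell$ is therefore a Lipschitz constant.

Let $X\succeq0$ with $\|Z\|\le4\|R\|$. By (14),
$$
J(wX)-J(W)=-w^2\langle R,X\rangle+D_0(wX)+D(wX),
$$
where $D_0$ is the remainder after linearizing $-\log\det(I+\cdot)$ at $W$. We have $\log(1+e^\xi)=\log2+\xi/2+\xi^2/8+O(\xi^4)$, and the logits at $wX$ are $w\langle A^\pm,Z\rangle=O(\sqrt w)\|Z\|$. Hence
$$
w^{-2}D_0(wX)=\tfrac12\|Z\|^2+O(w)\|Z\|^2,\qquad w^{-2}D(wX)=\tfrac\ell2Q(Z)+O(\sqrt w)\|Z\|^2. \tag{15}
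$$
A polynomially large $\zeta$ makes $L$ valid, gives $w\beta\le\kappa^2/2$, and makes each error in (15) at most $\kappa^2\|Z\|^2/2$. Then
$$
\big|w^{-2}\big(J(wX)-J(W)\big)-F(X)\big|\le\kappa^2\|Z\|^2\qquad\text{for }\|Z\|\le4\|R\|. \tag{16}
$$

**Proof of Theorem 1.** When $\|Z\|=4\|R\|$, we have $\langle R,X\rangle=\langle R,Z\rangle\le\|Z\|^2/4$, so (16) gives $J(wX)>J(W)$. Convexity of $J$ on the positive semidefinite cone extends this to all larger $\|Z\|$. Inside the ball, wherever (11) holds, (16) gives
$$
J(wX)-J(W)\ge w^2(1/4-\kappa^2)\|Z\|^2 .
$$
Proposition 5 now yields strict local optimality for every formula, and also item 2.

By (14), $K_W$ equals $1-w\beta\ge1/2$ on $\mathcal B$, and its other eigenvalues are at least $1-w\mu$. The weakest mass is $s=w\sigma$. Thus
$$
k_{r+1}-k_r\ge(1-\kappa)w\beta=(1-\kappa)\vartheta\ell s\ge\theta Ls .
$$
The unique minimizer of $q_{K_W}$ is supported on $\mathcal B$, so $\Delta_r(W)>0$. This completes item 1.

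By (3), $\Delta_r(W)\le\frac r2\big(w\beta/(1-w\beta)\big)^2\le w^2r\beta^2/(2(1-\kappa^2))$. For a satisfying assignment, (12), (13) and (16) give
$$
J(W)-J(wX_\chi)\ge(1-9\kappa^2)\,w^2r\beta^2/2\ge(1-10\kappa^2)\Delta_r(W).
$$
This is item 3. ∎

**Affine minorants.** For any formula, draw the $\chi_i$ independently with mean $1/3$, and put $\bar X=\mathbb EX_\chi$. The test of each triple has mean zero, so $Q(\bar X-X_0)\le\sigma^2$. If $h_0\le h$ is affine, then
$$
\inf_{\mathcal K_r}(J-h+h_0)\le\mathbb E\,(J-h)(wX_\chi)+h(w\bar X).
$$
Apply the first expansion in (15) to each $X_\chi$ and the second to $\bar X$. The bounds (12) hold for every $\chi$, and hence for $\bar X$. The calculation for item 3 then bounds the right side by $J(W)-(1-\varepsilon)\Delta_r(W)$. For an explicit unsatisfiable formula, take all four triples on four variables.

### A.4 Continuation under uniform separation

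Put $\bar k=(k_-+k_+)/2$. Let $f$ equal $t(a)$ below $a$ and $t$ on $[a,k_-]$. Let it decrease affinely to zero on $[k_-,\bar k]$ and vanish above $\bar k$. This is Hu's interpolating function with a shorter ramp. It is nonincreasing and $(2\rho/L)$-Lipschitz, and $f(K_W)=V_{K_W}$ for $W\in\mathcal K_r$.

For $\tau\in[0,1]$, the function $\psi_\tau(k)=\tau f(k)-2k/L$ is a decreasing bijection of $\mathbb R$. Define $\phi_\tau$ by $\phi_\tau(\psi_\tau(k))=\tau f(k)$. Then $\phi_\tau$ is nonnegative and vanishes on $(-\infty,-2\bar k/L]$. Its difference quotients lie in $[0,q]$, where $q=\rho/(1+\rho)$.

**A contraction.** Add the first inequality in (4) to the same inequality with the two points exchanged. The result shows that $N(W)=W-2K_W/L$ is nonexpansive. A scalar function keeps its Lipschitz constant when applied to symmetric matrices in the Frobenius norm (see Hu, 2026, Appendix A). Hence $G_\tau=\phi_\tau\circ N$ is a $q$-contraction. Let $W_\tau$ be its fixed point. Writing $N(W_\tau)=\psi_\tau(K')$ gives $W_\tau=\tau f(K')$, and then $K'=K_{W_\tau}$. So
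$$
W_\tau=\tau f(K_{W_\tau}),\qquad W_0=0 .
$$

**The rank is preserved.** Suppose $W_\tau\in\mathcal K_r$. Then $N(W_\tau)$ has $d-r$ eigenvalues at most $-2k_+/L$. If $\|W-W_\tau\|\le g/L$, Weyl's inequality gives $d-r$ eigenvalues of $N(W)$ at most $-2\bar k/L$. Therefore
$$
\|W-W_\tau\|\le g/L\quad\Longrightarrow\quad G_{\tau'}(W)\in\mathcal K_r\ \text{ for every }\tau'. \tag{17}
$$

**The path moves slowly.** For an eigenvalue $k$ of $K_{W_\tau}$, put $y=\psi_\tau(k)$ and $y'=\psi_{\tau'}(k)$. Then
$$
\phi_{\tau'}(y)-\tau f(k)=(y'-y)-\big(\phi_{\tau'}(y')-\phi_{\tau'}(y)\big),
$$
which has absolute value at most $|y'-y|=|\tau'-\tau|f(k)$. When $W_\tau\in\mathcal K_r$, at most $r$ of the values $f(k)$ are nonzero, and each is at most $1/a$. So $\|G_{\tau'}(W_\tau)-W_\tau\|\le|\tau'-\tau|\sqrt r/a$. Contraction gives
$$
\|W_{\tau'}-W_\tau\|\le(1+\rho)\,|\tau'-\tau|\,\sqrt r/a .
$$

**Proof of Theorem 3.** Divide $[0,1]$ into $\lceil2(1+\rho)L\sqrt r/(ag)\rceil$ equal steps. If $W_\tau$ is feasible, the next fixed point lies within $g/(2L)$ of it, and is feasible by (17). By induction, $W_*=W_1$ lies in $\mathcal K_r$ and equals $V_{K_{W_*}}$. Thus $\Delta_r(W_*)=0$. Uniqueness follows from (2), because $q_{K_{W_*}}$ has a unique minimizer.

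For the algorithm, start at zero. At each new value $\tau'$, apply $G_{\tau'}$ a total of $\lceil1+\rho\rceil$ times. An iterate within $g/(2L)$ of one fixed point lies within $g/L$ of the next. These applications halve that distance, since $q^{1+\rho}\le1/e$. All iterates are feasible by (17). Further applications of $G_1$ reach accuracy $\varepsilon$ within the stated count. ∎
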